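# Negative Curvature Breaks the Max-Margin Bias of Binary Hyperbolic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean networks trained with the logistic loss tend toward a maximum margin, which is the standard explanation of their dimension-free generalization. We show that hyperbolic neural networks (HNNs) lose this bias at every curvature $-c<0$. We study a ReLU backbone followed by the exponential map, without clipping, and a binary hyperbolic classifier through the origin. Suppose that the inputs have positive inner products and that a slightly narrower backbone fits the labels. As weight decay vanishes, normalized global minimizers of any depth then approach the *one-class* support vector machine of the inputs, whatever the labels are. For linear backbones and nondegenerate data, we identify the limiting classifier as an analytic center with label-independent weights. We prove a corresponding theorem for gradient flow with a frozen head, a wide embedding and clustered inputs. We then give a constant-margin distribution in dimension $d+2$ on which, for small weight decay, global minimizers have test error at least $0.9$ with high probability until the sample size reaches $\min\{d/20,e^{\Omega(\sqrt cR)}\}$. Here $R$ is the product of the layer norms. At fixed depth, the Euclidean network needs a constant number of samples. On this distribution, sharpness-aware training removes the exponential cost at every curvature.

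**Keywords:** Hyperbolic neural networks, Implicit bias, Curvature learning, Sample complexity.

## 1 Introduction

A common HNN maps the features of a Euclidean backbone into the Poincaré ball and classifies them by hyperbolic logistic regression (Ganea et al., 2018; Khrulkov et al., 2020). Fan et al. (2025) asked how the curvature of the ball affects generalization. They argued that unsuitable curvatures lead to sharp minima, and proposed sharpness-aware curvature learning. On CIFAR100 with ResNet18, they report accuracies of 78.3% for a Euclidean network, 70.0% for a plain HNN, and 79.5% for that HNN trained by their method.

Their PAC-Bayesian bound does not say which minima training selects, and its curvature terms do not vanish as the sample grows. Selection is the central issue. When the separating hyperplane passes through the origin, the set of realizable classifiers is the same at every curvature. Curvature can then affect the test error only by changing which classifier is learned. In Euclidean spaces this choice is described by margin maximization. To our knowledge, no corresponding description is known for an HNN with a trained backbone.

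In this paper, we give such a description. The mechanism is geometric. At curvature $-1$, take a point at a large distance $r$ from the origin whose direction has cosine $t>0$ with the normal of the hyperplane. Its distance to the hyperplane is about $r+\log t$, whereas the Euclidean distance is $rt$. An HNN therefore gains confidence by moving points outward, and needs only an exponentially small angle to put them on the correct side. Almost all of its norm can go to a task that does not involve the labels.

Our contributions, for the binary model of Section 3, are as follows.

- We prove that, on inputs with positive inner products and with one spare neuron per layer, the normalized features of weight-decayed HNNs of any depth have a label-independent limit up to rotation (Theorem 1).
- We determine the limiting classifier of a linear backbone on nondegenerate data, under weight decay (Theorem 2) and under gradient flow with a frozen head, a wide embedding and clustered inputs (Theorem 3). Each limit is the same for all $c>0$.
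- We give a constant-margin distribution on which, in high dimension and at any fixed depth, global minimizers with small weight decay need $e^{\Theta(\sqrt cR)}$ samples (Theorem 4). Gradient flow also fails there (Corollary 1).
- We show that, on this distribution, learning the curvature on the training loss does not help, whereas the sharpness-aware objective does (Proposition 1 and Theorem 5).

## 2 Related Work

### 2.1 Hyperbolic Neural Networks

Guo et al. (2022) trace the weak performance of plain HNNs to vanishing gradients and propose feature clipping. Cho et al. (2019) and Weber et al. (2020) study large-margin classifiers on fixed hyperbolic data. Suzuki et al. (2021) give generalization bounds for hyperbolic embeddings that grow exponentially with the radius. Rawal and Vishwanath (2026) prove a statistical advantage of hyperbolic representations of trees. The closest work is that of Li et al. (2026), who describe the drift of hyperbolic embeddings toward the boundary through a Busemann risk. We study a shared backbone, its decision rule on unseen inputs, and its test error. The failure we find occurs even at global minimizers in exact arithmetic.

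### 2.2 Curvature Learning Methods

Curvature can be trained together with the weights (Chami et al., 2019; Bdeir et al., 2024), or selected by validation loss and sharpness (Fan et al., 2025). Our results give an instance on which joint training fails, while a small curvature or a sharpness-aware objective succeeds.

### 2.3 Implicit Bias and Flat Minima

Vanishing weight decay maximizes the margin of linear and homogeneous models (Rosset et al., 2003; Wei et al., 2019). Gradient methods have a similar bias (Soudry et al., 2018; Lyu and Li, 2020), and large margins give size-independent bounds (Golowich et al., 2018). Losses with polynomial tails can select other directions (Ji et al., 2020). Sharpness-aware minimization is due to Foret et al. (2021).

We use several earlier ideas. The one-class support vector machine is due to Schölkopf et al. (2001), and its matrix version appears in multicast beamforming (Sidiropoulos et al., 2006). Trafalis and Malyscheff (2002) use analytic centers as classifiers. Nacson et al. (2019) resolve ties in a margin problem by lower-order terms. The bounded correction in our Lyapunov function follows Soudry et al. (2018). Example-specific features are a standard device in lower bounds (e.g., Sagawa et al., 2020).

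## 3 Margins in HNNs

We present the model in Section 3.1 and four auxiliary lemmas in Section 3.2. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The constant $C$ may change between lines.

### 3.1 Hyperbolic Neural Networks

**Model.** The backbone is $H(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^D$, where $\sigma$ is the ReLU, $L\ge1$ and $D\ge2$. We apply the exponential map at the origin and hyperbolic logistic regression with normal vector $a$ and zero shift. With $\hat a=a/|a|$, the logit is

$$f(x)=\frac{2|a|}{\sqrt c}\operatorname{asinh}\Big(\sinh\big(2\sqrt c\,|H(x)|\big)\frac{\langle\hat a,H(x)\rangle}{|H(x)|}\Big),\tag{1}$$

extended by continuity. At $c=0$ it equals $4\langle a,H(x)\rangle$.

**Training.** The sample has size $n$ and contains both labels. Its distinct inputs $x_i$ have labels $y_i=\pm1$, frequencies $\nu_i$ and norms at most $X$. With $\ell(t)=\log(1+e^{-t})$, the training loss is $\mathcal L_{\mathcal S}=\sum_i\nu_i\ell(y_if(x_i))$. A *minimizer* is a global minimizer of

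$$\mathcal L_{\mathcal S}(\theta)+\lambda|\theta|^2 .\tag{2}$$

The vector $\theta$ contains all $W_l$. It also contains $a$ if the head is trained. Otherwise $a\neq0$ is frozen. The number of trained layers is $L'\in\{L,L+1\}$. The following assumption is in force throughout.

**Assumption 1.** Some scalar ReLU network $F$ of depth $L$, whose hidden layers are one neuron narrower than those of $H$ and whose layers have norm at most $1$, satisfies $y_iF(x_i)\ge\gamma>0$ for all $i$.

For $L=1$ this is linear separability.

**Normalization.** We use the following notation.

| Notation | Definition |
|---|---|
| $R$, $h$ | $R=\prod_l\lVert W_l\rVert$ and the normalized backbone $h=H/R$ |
| $\kappa$, $\beta$ | $\kappa=2\sqrt c\,R$ and $\beta=2\lvert a\rvert/\sqrt c$ |
| $u_i$, $r_i$ | $u_i=y_i\langle\hat a,h(x_i)\rangle$ and $r_i=\lvert h(x_i)\rvert$ |
| $G_i$ | the hyperbolic margin $\operatorname{asinh}(\sinh(\kappa r_i)\,u_i/r_i)$ |

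Thus $y_if(x_i)=\beta G_i$. Let $\mathcal H$ be the class of backbones whose layers have norm at most $1$. Replacing $h$ by another member of $\mathcal H$, with the same layer scalings, does not increase the penalty in (2). Hence, at a minimizer,

$$h\ \text{ minimizes }\ \textstyle\sum_i\nu_i\ell(\beta G_i)\ \text{ over }\mathcal H,\ \text{ with }\beta,\kappa,\hat a\text{ fixed.}\tag{3}$$

We write $h(x)=\Phi(Vx)$, where $V=W_1/\|W_1\|$. The map $\Phi$ is positively homogeneous and $1$-Lipschitz.

### 3.2 Auxiliary Lemmas

**Lemma 1.** *For $t\in(0,1]$ and $r>0$, let $A=\operatorname{asinh}(t\sinh r)$. Then $A/r$ is nondecreasing in $r$, and*

$$tr\le A\le r,\qquad r+\log t\le A\le\log(1+te^r).$$

*In particular, $A=r+\log t+o(1)$ whenever $A\to\infty$.*

*Proof.* The quantity $(\partial_rA)^2=(t^2+t^2\sinh^2r)/(1+t^2\sinh^2r)$ is nondecreasing and lies in $[t^2,1]$. Since $A=0$ at $r=0$, this gives the monotonicity and the first pair of bounds. The second pair follows from $e^A=t\sinh r+\sqrt{1+t^2\sinh^2r}$, where the square root lies between $t\cosh r$ and $1+t\sinh r$. ∎

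**Lemma 2.** *For $\lambda\le\lambda_0$, every minimizer satisfies $\mathcal L_{\mathcal S}\le\lambda^{2/3}$, and each trained layer has norm $\Theta(\log^{1/L'}(1/\lambda))$. The constants depend only on $L,\gamma,X$ and, if the head is frozen, on $|a|$.*

*Proof.* Take the backbone $F\hat a$ and scale each trained layer by $C\log^{1/L'}(1/\lambda)$. Its logit does not depend on $c$, and its loss is at most $\lambda$. The minimum of (2) is therefore at most $C\lambda\log^{2/L'}(1/\lambda)$, which gives the upper bounds. Since $|f(x_i)|\le4|a|RX$, the loss bound forces $|a|R\ge\log(1/\lambda)/C$. Together with the upper bounds, this gives the lower bound for each layer. ∎

Consequently, for fixed $c>0$ and $\lambda\to0$, we have $\kappa\to\infty$, and $\beta$ stays bounded below.

**The one-class problem.** Consider the label-free problem

$$\max_{\|U\|\le1}\ \min_i|Ux_i|\tag{4}$$

over matrices with any number of rows. We rescale the inputs so that its value is $1$. This only multiplies $\kappa$ by a constant.

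**Lemma 3.** *There is a probability vector $p$ such that $\Sigma=\sum_ip_ix_ix_i^\top\preceq I$. Every solution $U_*$ of (4) satisfies $\|U_*\|=1$ and $U_*\Sigma=U_*$, and $k_i:=|U_*x_i|$ equals $1$ whenever $p_i>0$.*

*If all $\langle x_i,x_j\rangle>0$, one may take $U_*=m^\top$, where $m=\sum_ip_ix_i$ is the point of least norm in the convex hull of the inputs. In that case $I-\Sigma\succeq g_0(I-mm^\top)$ for some $g_0>0$.*

*Proof.* The minimax theorem, applied to the variable $U^\top U$, gives $\min_p\lambda_{\max}(\Sigma)=1$. Equality must then hold throughout $1\le\sum_ip_ik_i^2=\operatorname{tr}(U_*\Sigma U_*^\top)\le\|U_*\|^2\le1$. This proves the first part.

For the second part, scale the inputs so that $|m|=1$. Then $\langle m,x_i\rangle\ge1$, with equality when $p_i>0$, so $\Sigma m=m$. The nonzero eigenvalues of $\Sigma$ are those of the matrix $(\langle x_i,x_j\rangle p_j)$ on the support of $p$. This matrix is positive and stochastic. By the Perron–Frobenius theorem, $1$ is its largest eigenvalue and is simple. Hence (4) has value $1$ and $m^\top$ attains it. ∎

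The vector $m$ is the one-class support vector machine of the inputs. We call the $x_i$ with $p_i>0$ *support vectors*.

**Lemma 4.** *Fix $c>0$, and suppose that a unit vector $m$ satisfies $\langle m,x_j\rangle\ge1$ for all $j$. For small $\lambda$, every minimizer satisfies $G_i\ge\kappa-C\log\kappa$. The constant and the threshold for $\lambda$ depend on the data only through $\gamma$, $X$ and a lower bound on $\nu_i$.*

*Proof.* Multiply each layer of $F$ by $\kappa^{-1/2}$. Use the spare neurons to carry $\langle m,x\rangle$, with weight $\sqrt{1-1/\kappa}$ in each layer. For a unit vector $\xi\perp a$, this gives a member of $\mathcal H$ with values

$$(1-1/\kappa)^{L/2}\langle m,x_j\rangle\,\xi+\kappa^{-L/2}F(x_j)\,\hat a .$$

By Lemma 1, all its margins are at least $\kappa-C\log\kappa$. By (3), the minimizer satisfies $\nu_i\ell(\beta G_i)\le e^{-\beta(\kappa-C\log\kappa)}$. For small $\lambda$ this forces $G_i>0$. The claim follows from $\ell(t)\ge e^{-t}/2$ for $t\ge0$. ∎

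## 4 Implicit Bias Analyses in HNNs

Section 4.1 determines the leading behavior of deep backbones. The labels appear at the next order, which we compute for linear backbones under weight decay in Section 4.2 and under gradient flow in Section 4.3.

### 4.1 Limit of the Features

**Theorem 1.** *Fix $c>0$ and suppose that all $\langle x_i,x_j\rangle>0$. As $\lambda\to0$, for every minimizer there is a unit vector $\xi\perp a$ such that*

$$\big|h(x)-\langle m,x\rangle\xi\big|\le C|x|\sqrt{\log\kappa/\kappa}\qquad\text{whenever }\langle m,x\rangle\ge0 .$$

*If, in addition, all points of one class satisfy $k_i\ge k>1$, then*

$$0<\min_iu_i\le\exp\Big(-(k-1-o(1))\frac{\beta}{1+\beta}\,\kappa\Big).$$

*Proof.* Let $\varepsilon=\sqrt{\log\kappa/\kappa}$. Lemmas 1 and 4 give $u_i>0$ and $|Vx_i|\ge r_i\ge1-C\varepsilon^2$. By Lemma 3,

$$1-C\varepsilon^2\le\operatorname{tr}(V\Sigma V^\top)\le1-g_0\|V(I-mm^\top)\|^2 .$$

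Hence $Vx=\langle m,x\rangle Vm+O(\varepsilon|x|)$, and $h(x)=\langle m,x\rangle h(m)+O(\varepsilon|x|)$ when $\langle m,x\rangle\ge0$. Evaluating at a support vector gives $|h(m)|=1-O(\varepsilon)$. Evaluating at one point of each class gives $\langle\hat a,h(m)\rangle=O(\varepsilon)$. This proves the first claim.

Now rotate the last layer in the plane of $\hat a$ and $\xi$. This preserves its norm and all $r_i$. Since $\partial G_i/\partial u_i=\tanh(G_i)/u_i$, optimality gives

$$\sum_iy_i\nu_i\,|\ell'(\beta G_i)|\,\tanh(G_i)\,\frac{\langle\xi,h(x_i)\rangle}{u_i}=0,$$

where $\langle\xi,h(x_i)\rangle=k_i+o(1)$. The term of a support vector has magnitude at least $e^{-\beta\kappa(1+o(1))}$. It must be balanced by the opposite class, which is the class with $k_i\ge k$. So some point of that class has $e^{-\beta G_i}/u_i\ge e^{-\beta\kappa(1+o(1))}$. Inserting $G_i\ge\kappa(k-o(1))+\log u_i$ from Lemma 1 proves the second claim. ∎

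At $c=0$, optimality gives $\min_iu_i\ge\gamma-o(1)$. At every $c>0$, the two classes instead approach a common direction *inside* the separating hyperplane. Under the additional hypothesis the minimizer is exponentially sharp: a rotation by an angle $e^{-\Omega(\kappa)}$ misclassifies a training point.

### 4.2 Limit of the Classifier under Weight Decay

In the rest of Section 4, let $L=1$ and $W=2\sqrt c\,W_1$, so that $\|W\|=\kappa$. Write $W=\hat aw^\top+U$, where $U$ maps into $a^\perp$. The classifier is $\operatorname{sign}\langle w,x\rangle$. We absorb $\kappa$ into $u_i$ and $r_i$, so that

$$u_i=y_i\langle w,x_i\rangle,\qquad r_i=|Wx_i|,\qquad G_i=\operatorname{asinh}(u_i\sinh(r_i)/r_i).$$

**Assumption 2.** The support vectors are linearly independent, and every other input has $k_i>1$.

For a vector $\omega$, put $s_i=y_i\langle\omega,x_i\rangle$. On the cone $\mathcal C=\{\omega:s_i\ge0\text{ for all }i\}$, define

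$$\Psi_q(\omega)=\sum_{i:\,p_i>0}p_i\Big(\log s_i+\frac{s_i^2}{2}\Big)-\frac q2|\omega|^2 .\tag{5}$$

The maximizer of $\Psi_q$ is a weighted analytic center of $\mathcal C$. Only the support vectors of the label-free problem (4) are rewarded for their margin. Every other point may have margin zero.

**Theorem 2.** *Fix $c>0$ and let Assumption 2 hold. Suppose that $D>\operatorname{rank}U_*$ and that no nonzero $\omega\in\mathcal C$ satisfies $\Sigma\omega=\omega$. Then $\Psi_1$ has a unique maximizer $\omega_{\rm wd}$ on $\mathcal C$, and minimizers satisfy $w/\sqrt\kappa\to\omega_{\rm wd}$ as $\lambda\to0$.*

When all inner products are positive, the conditions on $D$ and $\Sigma$ hold automatically, by Lemma 3 and because $\pm m\notin\mathcal C$.

*Proof.* We have $\Psi_1=\sum_ip_i\log s_i-\frac12\omega^\top(I-\Sigma)\omega$. Its Hessian $-\sum_ip_ix_ix_i^\top/s_i^2-(I-\Sigma)$ is negative definite. The quadratic form of $I-\Sigma$ is at least $|\omega|^2/C$ on $\mathcal C$. So the superlevel sets are compact and the maximizer is unique.

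Define

$$\Gamma=-\frac1\beta\log\sum_i\nu_ie^{-\beta G_i},\qquad K=\kappa-\frac12\log\kappa+\frac1\beta\sum_ip_i\log\frac{p_i}{\nu_i}.$$

When all $G_i\to\infty$, the loss is $(1+o(1))e^{-\beta\Gamma}$.

*Lower bound.* Fix $\iota>0$ and $\omega$ with all $s_i>0$. For support vectors, let $t_i=\log s_i+s_i^2/2+\beta^{-1}\log(p_i/\nu_i)$, and let $\bar t=\sum_ip_it_i$. Regard $U_*$ as a map into $a^\perp$. By linear independence, there is a bounded $U_0$ with $U_0x_i=(\bar t-t_i)U_*x_i$ on the support. It is orthogonal to $U_*$, since $\langle U_*,U_0\rangle=\langle U_*\Sigma,U_0\rangle=\sum_ip_i(\bar t-t_i)=0$. Take

$$w=\sqrt\kappa\,\omega,\qquad U=(\kappa-|\omega|^2/2-\iota)U_*+U_0 .$$

Then $\|W\|^2=\kappa^2-2\iota\kappa+O(1)\le\kappa^2$. On the support, $r_i=|Ux_i|+s_i^2/2+o(1)$, so Lemma 1 gives

$$G_i=K+\Psi_1(\omega)-\iota-\beta^{-1}\log(p_i/\nu_i)+o(1).$$

Off the support, $G_i=k_i\kappa-O(\log\kappa)$, and these points contribute $o(1)$ to $\Gamma$. Hence $\Gamma=K+\Psi_1(\omega)-\iota+o(1)$. Let $\iota\to0$ and $\omega\to\omega_{\rm wd}$. By (3), minimizers satisfy $\Gamma\ge K+\Psi_1(\omega_{\rm wd})-o(1)$.

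*Upper bound.* Take a minimizer and put $\omega=w/\sqrt\kappa$. The lower bound gives $r_i\ge G_i\ge\Gamma-O(1)\ge\kappa-O(\log\kappa)$. Thus $\omega\in\mathcal C$, and $G_i\le r_i+\log s_i-\frac12\log\kappa+o(1)$. Since $\Sigma\preceq I$,

$$\sum_ip_ir_i\le\sqrt{\operatorname{tr}(W\Sigma W^\top)}\le\sqrt{\kappa^2-\kappa\,\omega^\top(I-\Sigma)\omega}\le\kappa-\tfrac12\omega^\top(I-\Sigma)\omega .$$

Jensen's inequality gives $\Gamma\le\sum_ip_iG_i+\beta^{-1}\sum_ip_i\log(p_i/\nu_i)$, and therefore $\Gamma\le K+\Psi_1(\omega)+o(1)$. Comparing the two bounds yields $\Psi_1(\omega)\to\max\Psi_1$, so $\omega\to\omega_{\rm wd}$. ∎

### 4.3 Convergence Analysis of Gradient Flow

We now freeze the head and run $\dot W=-\nabla\mathcal L_{\mathcal S}(W)$ without weight decay. Up to a rescaling of time, this is gradient flow in $W_1$. At $c=0$ the latter is ordinary logistic regression, whose direction converges to the maximum-margin separator on separable data (Soudry et al., 2018; Lyu and Li, 2020).

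**Theorem 3.** *Fix $c>0$. Suppose that $|x_i-m|\le1/5$ for all $i$, where $m$ is the least-norm point of the convex hull, scaled so that $|m|=1$. Let Assumption 2 hold with $U_*=m^\top$. Suppose that $U(0)$ is injective on the span of the inputs, as holds for almost every initialization when $D$ exceeds the dimension of this span. Then $\Psi_{1/2}$ has a unique maximizer $\omega_{\rm gf}$ on $\mathcal C$, and for some unit vector $\xi\perp a$,*

$$\mathcal L_{\mathcal S}\to0,\qquad \frac{W}{\|W\|}\to\xi m^\top,\qquad\frac{w}{\sqrt{\|W\|}}\to\omega_{\rm gf}.$$

*Proof.* The part of $W$ orthogonal to the inputs is constant, so we may assume that the inputs span the space. Since $\langle m,x_i\rangle\ge1$, we have $\langle x_i,x_j\rangle\ge0.96$. Also $|x_i|\le1.2$. Comparing $x_i$ with a point of the opposite class shows that

$$0\le s_i\le0.4|\omega|\qquad\text{on }\mathcal C.\tag{6}$$

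Thus $\Psi:=\Psi_{1/2}$ attains its maximum. Differentiating along rays shows that a maximizer satisfies $|\omega|^2/2=1+\sum_ip_is_i^2$, so $|\omega|^2<3$. On $\mathcal C_2=\{\omega\in\mathcal C:|\omega|\le2\}$ we have $s_i\le0.8$. In this range each function

$$\varphi_i(s)=\log s+s^2/(2k_i)$$

is concave. Hence the maximizer is unique, and

$$\Psi(\omega)\le\Psi(\omega_{\rm gf})-\tfrac14|\omega-\omega_{\rm gf}|^2\qquad\text{on }\mathcal C_2.\tag{7}$$

*Step 1: the loss tends to zero.* Let $Q(r)=\sinh(r)/r\ge1$. Then

$$\dot w=\sum_i\nu_i\beta\,|\ell'(\beta G_i)|\,\frac{Q(r_i)+u_i^2Q'(r_i)/r_i}{\sqrt{1+u_i^2Q(r_i)^2}}\;y_ix_i ,$$

and the fraction is at least $(1+u_i^2)^{-1/2}$. Suppose that the loss stays bounded below. Then so does $\max_i|\ell'(\beta G_i)|$. Taking the inner product with a linear separator gives $|\dot w|^2\ge1/(C(1+|w|^2))$. On the other hand, $\int\|\dot W\|^2dt\le\mathcal L_{\mathcal S}(W(0))$, so $|w|^2\le C(1+t)$. These bounds make $\int|\dot w|^2dt$ diverge, a contradiction. Hence all $G_i\to\infty$, and all $u_i>0$ after some time $t_0$.

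*Step 2: a change of time.* For $t\ge t_0$, let $\pi_i=\nu_i\beta|\ell'(\beta G_i)|\tanh G_i$ and $P_i=\pi_i/\sum_j\pi_j$. Define $\tau$ by $d\tau=\sum_j\pi_j\,dt$ and $\tau(t_0)=0$. With primes denoting derivatives in $\tau$, the flow becomes

$$w'=Mw+\sum_i\frac{P_i}{u_i}y_ix_i,\qquad U'=UM,\qquad M=\sum_i\mu_ix_ix_i^\top,\quad\mu_i=\frac{P_i\,g(r_i)}{r_i},\tag{8}$$

where $g(r)=\coth r-1/r\in(0,1)$. Before $t_0$, the matrix $U$ also solves an equation of the form $\dot U=U\tilde M(t)$, so it remains injective.

Put $\mu=\sum_i\mu_i$ and $E=\exp\int_0^\tau\mu$. By (8), $(\|W\|^2)'=2+2\sum_i\mu_ir_i^2\le2+2.4\|W\|$. Since $\|W\|\to\infty$, it follows that $\tau\to\infty$ and $r_i\le(1.44+o(1))\tau$. Since also $g(r_i)\to1$, we have $\mu\ge0.69/\tau$ eventually, and $\tau=O(E^{1.45})$. By (6),

$$(|w|^2)'=2+2\sum_i\mu_iu_i^2\le2+0.32\,\mu|w|^2.\tag{9}$$

Hence $|w|^2\le E^{0.32}(C+2\tau)=O(E^{1.77})$.

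*Step 3: $U$ becomes rank one.* The rows of $U$ solve $\psi'=M\psi$. Let $\hat b$ be the solution with $\hat b(0)=m$. Because all inner products are positive, $\hat b=Z\bar x$ with $\bar x$ in the convex hull of the inputs, $Z(0)=1$ and $Z'\ge0.96\mu Z$.

Write any other solution as $\psi=\chi\hat b+\psi_\perp$ with $\psi_\perp\perp m$. Then $\psi_\perp'=M\psi_\perp-\chi'\hat b$ and $\chi'=\langle m,M\psi_\perp\rangle/\langle m,\hat b\rangle$. Using $|\langle x_i,\psi_\perp\rangle|\le0.2|\psi_\perp|$, we obtain

$$|\chi'|\le0.24\,\mu|\psi_\perp|/Z,\qquad\tfrac12(|\psi_\perp|^2)'\le(0.04+0.048)\,\mu|\psi_\perp|^2 .$$

So $\psi_\perp=O(E^{0.09})$. Integrating the first bound from $\tau$ to $\infty$ shows that $\chi$ converges, with error $O(E^{0.09}/Z)$. Therefore $U=v\hat b^\top+O(E^{0.09})$ for a fixed vector $v$. By injectivity, $\hat b$ is a fixed linear combination of the rows of $U$, so $v\ne0$.

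Let $\xi=v/|v|$, $b=U^\top\xi$ and $v_i=\langle b,x_i\rangle$. Then $v_i=\Theta(Z)$ and $r_i^2=v_i^2+u_i^2+O(E^{0.18})$. Since $Z\ge E^{0.96}$, Step 2 gives $r_i/v_i\to1$. By (8), $b'=\sum_iP_ix_i+o(1)$. Hence $(0.96-o(1))\tau\le v_i\le C\tau$. It follows that $E^{0.09}=O(\tau^{0.1})$ and that $\mu\le1.05/\tau$ eventually.

Now (9) gives $\limsup|w|^2/\tau<4$. Thus $\omega:=w/\sqrt\tau$ eventually lies in $\mathcal C_2$, and

$$r_i=v_i+\frac{u_i^2}{2v_i}+o(1),\qquad b'=\sum_iP_ix_i+O(1/\tau).\tag{10}$$

*Step 4: a Lyapunov function.* Let $\varrho$ denote any term of size $o(1)+O(|b/\tau-m|)$. We have $\pi_i=(1+o(1))\nu_i\beta e^{-\beta G_i}$. Lemma 1, (8) and (10) therefore give

$$v_i=-\frac1\beta\log\frac{P_i}{\nu_i}-\varphi_i(s_i)+\log k_i+K(\tau)+\varrho,\qquad\sqrt\tau\,w'=\sum_iP_i\frac{d\varphi_i}{ds}(s_i)\,y_ix_i+\varrho,\tag{11}$$

where $K(\tau)$ does not depend on $i$.

Fix $\omega^\circ\in\mathcal C_2$ with all $s_i^\circ>0$, and put $\Delta_i=\varphi_i(s_i)-\varphi_i(s_i^\circ)$. By Assumption 2, choose $b_0$ with $\langle b_0,x_i\rangle=-\beta^{-1}\log(p_i/\nu_i)-\varphi_i(s_i^\circ)$ on the support. Let

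$$\mathcal V_1=\tfrac12|b-\tau m-b_0|^2,\qquad\mathcal V_2=\tfrac12|w-\sqrt\tau\,\omega^\circ|^2 .$$

Since $m=\sum_ip_ix_i$ and $\sum_i(P_i-p_i)=0$, equations (10) and (11) yield

$$\begin{aligned}\mathcal V_1'&=\sum_i(P_i-p_i)\big(v_i-\tau(k_i-1)-\langle b_0,x_i\rangle\big)+\varrho\\&=-\sum_i(P_i-p_i)\Delta_i-\frac1\beta\sum_{p_i>0}(P_i-p_i)\log\frac{P_i}{p_i}+\sum_{p_i=0}P_i\Big(-\frac{\log P_i}{\beta}-\tau(k_i-1)+O(1)\Big)+\varrho.\end{aligned}$$

The second term is nonpositive. The third is at most $o(1)$, because $k_i>1$ and $\sup_{P>0}P(-\beta^{-1}\log P-Y)=e^{-\beta Y-1}/\beta$. By (11) and the concavity of $\varphi_i$,

$$\mathcal V_2'=\langle\sqrt\tau\,w'-\tfrac12\omega^\circ,\omega-\omega^\circ\rangle\le\sum_iP_i\Delta_i-\tfrac12\langle\omega^\circ,\omega-\omega^\circ\rangle+\varrho .$$

The unknown weights $P_i$ cancel in the sum. Using (7),

$$(\mathcal V_1+\mathcal V_2)'\le\Psi(\omega)-\Psi(\omega^\circ)+\tfrac14|\omega-\omega^\circ|^2+\varrho\le\epsilon^\circ+\varrho,$$

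where $\epsilon^\circ=\Psi(\omega_{\rm gf})-\Psi(\omega^\circ)+2|\omega^\circ-\omega_{\rm gf}|$.

The term $\varrho$ is bounded, so $\mathcal V_1=O(\tau)$. Hence $b/\tau\to m$, and in fact $\varrho\to0$. Integrating again gives $\limsup|\omega-\omega^\circ|^2\le2\epsilon^\circ$. Letting $\omega^\circ\to\omega_{\rm gf}$ proves $\omega\to\omega_{\rm gf}$. Finally, $W/\tau\to\xi m^\top$, so $\|W\|/\tau\to1$. ∎

## 5 Generalization Analyses in HNNs

In this section, we show that the loss of margin causes a loss of generalization. We return to the normalization of Section 3.

**The distribution $\mathcal D_d$.** In $\mathbb R^{d+2}$, let $x_+=e_1$ and $x_-=1.1e_1+0.1e_2$.

- With probability $1/20$, the example is $(x_+,+1)$.
- Otherwise it is $(x_-+0.1e_j,-1)$, where the *rare feature* $j$ is uniform on $\{3,\dots,d+2\}$.

All inputs have norm at most $1.2$. The unit vector $w^\star=(e_1-22e_2)/\sqrt{485}$ separates the classes with margin at least $1/23$. If the hidden widths are at least $3$, carrying $\sigma(\pm\langle w^\star,x\rangle)$ through the layers verifies Assumption 1 with $\gamma=2^{-L/2}/23$.

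Let $n\le d/20$, and let $N$ be the number of distinct negative inputs in the sample. We call the sample *typical* if it has at least $n/40$ positive examples and $N\ge n/2$. Each draw is a new negative input with conditional probability at least $0.9$. By Chernoff bounds, the sample is typical with probability at least $1-2e^{-n/160}$.

**Theorem 4.** *Fix $L\ge1$ and $c\ge0$, with the head trained or frozen. There is $\lambda_0>0$, independent of $n$, $d$, $D\ge2$ and the hidden widths (all at least $3$), with the following property. For $\lambda\le\lambda_0$ and every typical sample from $\mathcal D_d$ of size $n\le d/20$, every minimizer satisfies:*

1. *If $c>0$ and $n\le\exp(\min\{1,\beta\}\,\kappa/100)$, the test error is at least $0.9$.*
2. *If $n\ge C_Le^{3\kappa}$, where $C_L$ depends only on $L$, the test error is at most $10^{-3}$. For $c=0$, this requires only $n\ge C_L$.*

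*Proof.* Weight decay sets the first-layer columns of unobserved features to zero. Every unseen negative input is therefore classified in the same way as $x_-$. These inputs have total probability at least $0.95(1-n/d)\ge0.9$.

*Part 1.* Put $\beta_0=\min\{1,\beta\}$, which is bounded below by Lemma 2. Let $G_+,u_+,r_+$ refer to $x_+$, and let $t=u_+/r_+$. Lemma 4 with $m=e_1$ gives $G_+\ge\kappa-C\log\kappa$. Since $r_+\le1$, Lemma 1 gives

$$r_+=1-o(1),\qquad t\ge\kappa^{-C}.$$

Let $z=Ve_2$. Then $|z|^2\le1-|Ve_1|^2\le1-r_+^2=o(1)$. By homogeneity,

$$|h(x_-)-1.1\,h(x_+)|\le0.1|z| .\tag{12}$$

In particular, $|h(x_-)|\ge1.08$ for small $\lambda$.

Suppose that $\langle\hat a,h(x_-)\rangle\le0$. Then (12) gives $|z|\ge11u_+\ge\kappa^{-C}$. Set $\delta=|z|^2/n$. We construct a better member of $\mathcal H$ in three moves.

First, keep the first column of $V$. Replace the second column by $Nz/(N+1)$, and the column of each observed rare feature by $z/(N+1)$. The image of $x_+$ is unchanged, and every negative training input is now mapped to $h(x_-)$. Since $N+1\le n$, the squared norm of the layer is

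$$|Ve_1|^2+\frac{N}{N+1}|z|^2\le1-\delta .$$

Second, multiply this layer by $1+\delta/2$. Its norm remains at most $1$.

Third, let $\alpha=\delta t/2$. Rotate the last layer by an angle of at most $\alpha$, so that the common image of the negative inputs has cosine at most $-\sin\alpha$ with $\hat a$.

At $x_+$, the cosine falls by at most $\alpha$. So $\sinh G_+$ is multiplied by at least $e^{\kappa r_+\delta/2}(1-\delta/2)\ge e^{2\delta}$, and $G_+$ grows by at least $\delta$. The old value of $G_+$ is at most $\kappa$, and $\ell$ is convex. The loss on the positive examples therefore falls by at least

$$\frac{\ell(\beta\kappa)-\ell(\beta\kappa+\beta_0\delta)}{40}\ge\frac{\kappa^{-C}}{n}e^{-\beta\kappa}\ge\kappa^{-C}e^{-1.01\beta\kappa}.$$

By Lemma 1, each negative example now has margin at least

$$1.08\kappa+\log\sin\alpha\ge1.08\kappa-\log n-C\log\kappa\ge1.06\kappa .$$

Their total loss is thus at most $e^{-1.06\beta\kappa}$. For small $\lambda$ the training loss has strictly decreased, contradicting (3). Hence $x_-$ is classified as positive, which proves Part 1.

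*Part 2.* Let $T=4|a|R$, which tends to infinity by Lemma 2. Comparison with the backbone $F\hat a$ gives $\mathcal L_{\mathcal S}\le\ell(T\gamma)$. Call an example *good* if $y_if(x_i)>T\gamma/2$. The fraction of examples that are not good is at most $2e^{-T\gamma/2}\le1/100$. In particular, $x_+$ is good.

A good example has $\sinh(\kappa r_i)u_i/r_i\ge\kappa\gamma/2$, and so $u_i\ge(\gamma/2)e^{-1.2\kappa}$. This last bound also holds at $c=0$. At least $n/3$ distinct negative inputs are good. For one of them, the column of its rare feature has norm at most $\sqrt{3/n}$, so its image is within $0.1\sqrt{3/n}$ of $h(x_-)$. If $n\ge C_Le^{3\kappa}$, then $x_-$ is classified correctly. Errors can occur only on the at most $n/100$ observed inputs that are not good. These have total probability at most $n/(100d)<10^{-3}$. ∎

With a frozen head, Lemma 2 gives $\kappa=\Theta(\sqrt c\log(1/\lambda))$. The failure then holds for all $n\le\min\{d/20,\lambda^{-\zeta}\}$, for some $\zeta>0$ depending on $c$, $L$ and $|a|$. Polynomially small weight decay is thus enough to cause it.

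**Corollary 1.** *Let $L=1$ and $D>n$, freeze the head, and take a typical sample from $\mathcal D_d$ with $11\le n\le d/20$. For every $c>0$ and almost every initialization, gradient flow has test error at least $0.9$ at all large times. For $c=0$, its test error is $0$ at all large times.*

*Proof.* Theorem 3 applies with $m=x_+$, which is the only support vector. Thus $\Psi_{1/2}=\log\omega_1+\omega_1^2/2-|\omega|^2/4$, under the constraints $11\omega_1+\omega_2+\omega_j\le0$ for observed $j$. For a given $\omega_1>0$, the feasible vector of least norm has

$$\omega_2=-\frac{11N\omega_1}{N+1},\qquad\omega_j=-\frac{11\omega_1}{N+1}\quad(j\text{ observed}),$$

and vanishes on unobserved features. Every unseen negative input therefore has limiting score $1.1\omega_1/(N+1)>0$.

At $c=0$, the limit is the unit maximum-margin vector. It vanishes on unobserved features and has margin at least $1/23$. One of its observed rare coordinates has magnitude at most $\sqrt{2/n}$. Since $0.1\sqrt{2/n}<1/23$, it classifies $x_-$ correctly. ∎

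## 6 Curvature Learning and Sharpness-Aware Training

Theorem 4 shows that, on $\mathcal D_d$, a curvature with $\sqrt c\,R$ at most a small multiple of $\log n$ is safe. We first show that the training loss cannot be relied on to select such a curvature.

**Proposition 1.** *Let $(\theta,c)$ minimize (2) jointly over $\theta$ and $c\in[0,c_{\max}]$. If $\lambda$ is small and $n\le\lambda^{-1/2}$, then $\theta$ is also a minimizer at curvature $c_{\max}$. In particular, Part 1 of Theorem 4 applies to it with $c=c_{\max}$.*

*Proof.* By Lemma 2, $n\mathcal L_{\mathcal S}<\log2$, so every training example is classified correctly. By Lemma 1, each $y_if(x_i)$ is then nondecreasing in $c$. Raising $c$ to $c_{\max}$ does not increase the objective. ∎

We next consider the sharpness-aware objective that appears in the bound of Fan et al. (2025), with radius $\rho\in(0,1]$:

$$\max_{|\epsilon|\le\rho}\mathcal L_{\mathcal S}(\theta+\epsilon)+\lambda|\theta|^2 .\tag{13}$$

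**Theorem 5.** *For the architectures of Theorem 4, there are $C$ and $\lambda_0$, depending only on $L$ and, if the head is frozen, on $|a|$, with the following property. Let $c\ge0$ and $\lambda\le\lambda_0$. Take a typical sample from $\mathcal D_d$ with*

$$C\rho^{-2}\log^2(1/\lambda)\le n\le\min\{d/20,\lambda^{-1/2}\}.$$

*Then every global minimizer of (13) has test error $0$.*

*Proof.* Take the backbone $F\hat a$ and scale each trained layer by $B$. A perturbation of norm at most $1$ changes $\langle a,H(x_i)\rangle$ by $O(B^{L'-1})$. For large $B$, every perturbed network therefore has $y_i\langle a,H(x_i)\rangle\ge B^{L'}/C$. By Lemma 1, $y_if(x_i)\ge4y_i\langle a,H(x_i)\rangle$ at every curvature.

Choosing $B=C\log^{1/L'}(1/\lambda)$ shows that the minimum of (13) is at most $C\lambda\log^2(1/\lambda)$. A minimizer thus has $|\theta|^2\le C\log^2(1/\lambda)$, and all its perturbations have training loss below $(\log2)/n$. Each perturbation therefore classifies the whole sample correctly.

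Since $N\ge n/2\ge|\theta|^2/\rho^2$, some observed rare feature has a first-layer column of norm at most $\rho$. Deleting this column is an admissible perturbation. It gives the corresponding training input the output that the unperturbed network gives to $x_-$. Hence $x_-$ is classified correctly. The columns of unobserved features vanish, so all unseen inputs are classified correctly as well. ∎

With a frozen head and large $d$, there is thus a range of sample sizes, from polylogarithmic to polynomial in $1/\lambda$, in which the Euclidean network and the sharpness-aware HNN generalize while the plain HNN fails.

**Discussion about assumptions.** Our results concern two classes, a hyperplane through the origin and unclipped features. They do not cover clipped HNNs, multiclass heads or hyperbolic hidden layers. For deep backbones we analyze global minimizers. We analyze the training dynamics only for linear backbones with a frozen head. Positive inner products are common for pixel or ReLU features. The clustering hypothesis of Theorem 3 is stronger, although any data set satisfies it after a large constant feature is appended. Theorems 4 and 5 concern one family of distributions and do not imply that HNNs generalize worse on all data.

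## 7 Conclusion

We have determined the implicit bias of binary, unclipped HNNs under the stated conditions on the data. To leading order, the network maximizes the distance of its features from the origin, without regard to the labels. For linear backbones, the labels then select an analytic center that can have margin zero. The resulting classifier can need exponentially many samples in $\sqrt c\,R$ on a problem that the same Euclidean network learns from a constant number. On that problem, keeping $\sqrt c\,R$ small or penalizing sharpness removes the exponential cost. The gradient dynamics of deep backbones and the effect of clipping remain open.
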